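# Cone-constrained PCA Can Be Solved to Global Optimality in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a quadratic form over the unit vectors of a convex cone is NP-hard, already for the non-negative orthant. Deshpande, Montanari and Richard argued that the problem is nevertheless tractable on Gaussian data. Their guarantees, and later ones for iterative methods, concern approximate solutions. On pure noise there is evidence that even a rough upper bound on the optimum takes nearly exponential time to certify.

We prove that the global maximizer itself can be found efficiently. For every closed convex cone, given through its projection, a randomized algorithm computes the maximizer for a Gaussian noise matrix to any inverse-polynomial precision, in polynomial time and with high probability. For the orthant the solution is exact. In the spiked model, under mild conditions, the same algorithm computes the maximum likelihood estimator whenever that estimator is positively correlated with the signal. It needs no initialization.

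## 1 Introduction

Principal components often obey known shape constraints, such as non-negativity or monotonicity. Deshpande, Montanari and Richard [9] modeled this situation by a closed convex cone $\{0\}\ne\mathcal C\subseteq\mathbb R^n$, an unknown unit vector $v_0\in\mathcal C$, and the observation
$$X=\beta\,v_0v_0^{\mathsf T}+Z. \tag{1}$$
Here $Z$ is symmetric, with independent entries of law $\mathsf N(0,1/n)$ above the diagonal and $\mathsf N(0,2/n)$ on it. The maximum likelihood estimator $v^{\rm ML}$ solves
$$\lambda_1(X;\mathcal C)=\max\{\langle v,Xv\rangle:\ v\in\mathcal C,\ \|v\|=1\}. \tag{2}$$
Its risk is governed by $\delta(\mathcal C)=\mathbb E\|P(g)\|^2/n$, where $P$ is the projection onto $\mathcal C$ and $g$ is a standard Gaussian vector.

Problem (2) is NP-hard, but the thesis of [9] is that convexity of $\mathcal C$ makes it easy on typical data. That paper shows that a well-initialized projected power iteration meets the risk bound of $v^{\rm ML}$ up to constants; see also [18]. For the orthant, approximate message passing reaches the value of (2) up to any fixed error [9, 15]. These results do not compute the maximizer. Simulations in [9] suggested that this too might be possible, because a semidefinite relaxation showed no duality gap.

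**Remark 1.1.** For pure noise, the absence of a gap is a small-size effect. On the orthant $\lambda_1(Z;\mathcal C)\to\sqrt2$, while the relaxation tends to $2$ [5]. The same paper gives low-degree evidence that certifying any bound $2-\varepsilon$ takes time $\exp(n^{1-o(1)})$. An efficient algorithm for (2) should therefore not be expected to know when it has succeeded.

We show that such an algorithm exists. The results are as follows.

**Pure noise.** For $\beta=0$ and every convex cone, the maximizer of (2) can be computed to precision $1/N$, with probability $1-1/N$, in time polynomial in $N\ge n$. The polynomial does not depend on the cone.

**Maximum likelihood estimator.** For $\beta\ge\varepsilon\sqrt{\delta(\mathcal C)}$ and $n\delta(\mathcal C)\gtrsim\log N$, the same holds on the event $\langle v^{\rm ML},v_0\rangle\ge\varepsilon$.

**The orthant.** Non-negative PCA on pure noise can be solved exactly in polynomial time.

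The polynomials have large degree, and we make no practical claim. The case in which $\beta>0$ but the overlap is below $\varepsilon$ is not covered.

Exact solutions of related random problems have been obtained from tight relaxations, at high signal strength [4] or when the optimizer has bounded support [7]. Remark 1.1 obstructs that route here. We use probability-one homotopies [8], analyzed on average in the tradition of [17, 6]. The first-moment calculations are related to those for TAP equations [11] and for trivial landscapes [12], but we neither prove nor need that the landscape is trivial. Using noisy copies of the solution recalls stochastic localization [10], and the pruning step recalls [1]. The main new ingredient is a barrier, defined relative to the unknown maximizer, that the homotopy can cross only near that maximizer.

Proofs are in the Supplementary Material.

## 2 A path-following algorithm

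We count arithmetic operations, Gaussian samples and evaluations of $P$. Put
$$Y=\sqrt n\,X=\lambda v_0v_0^{\mathsf T}+W,\qquad d=n\,\delta(\mathcal C),\qquad P^\circ=I-P .$$
We call $W$ a GOE matrix. Fix $N\ge n\ge3$, which we may assume large, and set
$$L=\log N,\qquad \alpha=N^{-c_0},\qquad \ell=K_0\sqrt L,\qquad B=N^{c_1},\qquad \Lambda=K_1L,\qquad H^2=K_2L .$$
The constants $c_0,K_0,c_1,K_1,K_2$ are chosen large, in this order.

We replace the constraint by the smooth convex penalty
$$\psi(x)=\frac1{2\alpha}\,\mathbb E\|P^\circ(x+\alpha^2g)\|^2 .$$
Its gradient is $\mu(x)=\alpha^{-1}\mathbb E P^\circ(x+\alpha^2g)$ and its Hessian is $\Psi(x)=\alpha^{-3}\mathbb E[P^\circ(x+\alpha^2g)g^{\mathsf T}]$. Both are $N^{O(1)}$-Lipschitz, and both can be estimated to any inverse-polynomial precision by sampling. For $z\in\mathbb R^n$, consider the curve of stationary points
$$\Gamma_z=\{(x,\theta,t)\in\mathbb S^{n-1}\times\mathbb R^2:\ \theta x+\mu(x)=Yx+tz\}. \tag{3}$$
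Let $\sigma_{\min}$ be the least singular value of the $n\times(n+1)$ Jacobian of this equation.

**Trace$(z)$.** Set $t=N^3$ and maximize over the unit ball the strongly concave function
$$\tfrac12\langle x,Yx\rangle-\tfrac12(\|Y\|+1)\|x\|^2-\psi(x)+t\langle z,x\rangle .$$
If the maximizer is interior, return nothing. Otherwise it gives the only point of $\Gamma_z$ with $t=N^3$ and $\theta\ge\|Y\|+1$, which we call the *starting point*. Follow $\Gamma_z$ from there, initially decreasing $t$ and continuing through turning points. Stop when $t\notin[N^{-12},N^3]$, or $|\theta|>N^5$, or $\sigma_{\min}<1/B$, or the arclength exceeds $B$. Return points spaced $1/B$ apart along the arc.

Predictor–corrector continuation [2] does this in polynomial time, to any inverse-polynomial precision. The inequalities below have room for that error, so we suppress it.

A *trial* with center $c$ and scale $\rho$ draws a standard Gaussian $g$ and runs Trace$(z)$ with $z=c+\rho g$. Each returned point receives the value
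$$\mathsf{score}=\frac{\|z-x\|^2}{2\rho^2}+\frac{t\theta}{2+t^2\rho^2}.$$

**Algorithm.** Start from the list $\mathcal L_0=\{0\}$. For $j=0,\dots,\lceil10\log_2N\rceil$, put $r=2^{-j}$ and $\rho=r/(2H)$, and do the following.

1. Run $\lceil e^{140H^2}\rceil$ trials from each $c\in\mathcal L_j$. A trial *passes* if it returns a point with $\|x-c\|\le2r$ and $\mathsf{score}\le\|g\|^2/2+5H^2$.
2. Keep the centers whose pass frequency is at least $e^{-4H^2}$. Select a maximal $7r$-separated subset of them. If it has more than $e^{11H^2}$ elements, leave the loop.
3. Run $\lceil e^{140H^2}\rceil$ fresh trials from each selected center. Let $\mathcal L_{j+1}$ consist of all vectors $x$ that they return.

The output $\widehat v$ is the best of the vectors $P(x)/\|P(x)\|$, over all $x$ ever returned. Since $e^{H^2}=N^{K_2}$, the cost is polynomial in $N$.

## 3 Pure noise

**Theorem 1.** *Let $\beta=0$. There are absolute choices of the constants such that, for every closed convex cone, with probability at least $1-1/N$,*
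$$\langle\widehat v,X\widehat v\rangle\ge\lambda_1(X;\mathcal C)-\frac1N,\qquad \min_\pm\|\widehat v\pm v^{\rm ML}\|\le\frac1N. \tag{4}$$

Let $x_1$ maximize $\frac12\langle x,Yx\rangle-\psi(x)$ on the sphere. The theorem rests on a denoising property of the homotopy.

**Proposition 3.1.** *Let $\beta=0$, $N^{-11}\le\rho\le1/(2H)$ and $z=x_1+\rho g$. With probability at least $1-N^{-4}$ over $(W,g)$, Trace$(z)$ returns a point with*
$$\|x-x_1\|\le H\rho,\qquad \mathsf{score}\le\|g\|^2/2+H^2 .$$

An error of size $\rho\sqrt n$ is thus reduced to $O(\rho\sqrt{\log N})$. The algorithm does not know $x_1$. However, a center within $O(H\rho)$ of $x_1$ imitates it with probability $e^{-O(H^2)}$, so polynomially many trials halve the error. The score keeps the list from growing by a polynomial factor in every round.

## 4 Maximum likelihood estimator

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are choices of the constants, and a number $K_3$, with the following property. Let $v_0\in\mathcal C$, $\ \varepsilon\sqrt{\delta(\mathcal C)}\le\beta\le N/\sqrt n$ and $d\ge K_3\log N$. Then*
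$$\mathbb P\{\langle v^{\rm ML},v_0\rangle\ge\varepsilon\ \text{ and (4) fails}\}\le1/N .$$

The algorithm uses neither $\beta$ nor $\delta(\mathcal C)$. For the orthant, the overlap is asymptotically bounded away from zero whenever $\beta>1/\sqrt2$ [9, Theorem 5].

## 5 A case study: exact solution for the orthant

**Theorem 3.** *Let $\mathcal C=\mathbb R^n_+$ and $\beta=0$. A randomized polynomial-time algorithm finds the support $I$ of $v^{\rm ML}$ with probability $1-O(n^{-2})$. The restriction of $v^{\rm ML}$ to $I$ is the leading eigenvector of the principal submatrix $X_I$.*

If the conjecture of [5] holds, then this problem is easy to solve exactly, yet hard to certify within any factor below $\sqrt2$.

---

# Supplementary Material

Section A collects general facts. Section B proves Proposition 3.1, and Sections C–E prove the three theorems.

## A Preliminaries

We write $\gamma$ for the standard Gaussian density and $\sigma=t\rho$. The symbol $\mathrm{poly}$ denotes a power of $N$ whose exponent **does not depend on $K_1,K_2$**. The symbol $\doteq$ denotes equality up to a *negligible* error, meaning $\alpha N^{O(1)}$ with an exponent independent of $c_0$. Such errors are below $N^{-100}$, and we omit them from inequalities.

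We have $\mu(x)=P^\circ(x)/\alpha+O(\alpha\sqrt n)$. Suppose that $x,x'$ are unit vectors and that $\|\mu(x)\|$, $\|\mu(x')\|$ and $\tau\ge1$ are bounded by fixed powers of $N$. Moreau's decomposition gives
$$x\doteq P(x),\qquad\langle\mu(x),x\rangle\doteq0,\qquad\langle\mu(x),x'\rangle\le0,\qquad P(\tau x+\mu(x))\doteq\tau x. \tag{5}$$
The map $P_\tau:\tau x+\mu(x)\mapsto\tau x$ is defined on all of $\mathbb R^n$ and has Jacobian $\tau(\tau+\Psi(x))^{-1}$. Evaluating it at $x=P(y)/\tau+\alpha P^\circ(y)$ shows that $\|P_\tau(y)-P(y)\|\le2\tau\alpha\|y\|+\alpha\sqrt n$.

On $\mathcal C$ the penalty is negligible, and Jensen's inequality gives $\psi(x)\ge\|P^\circ x\|^2/(2\alpha)$. Hence $\langle\mu(x_1),x_1\rangle=O(\|Y\|+1)$. Stationarity then gives $\|\mu(x_1)\|=O(\|Y\|+1)$. So, when $\|Y\|\le2N$, (5) applies to $x_1$ and $\langle x_1,Yx_1\rangle\doteq\lambda_1(Y;\mathcal C)$.

### A.1 General facts

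**Lemma A.1.** *Let $\widehat x\in\mathcal C\cap\mathbb S^{n-1}$ be any randomized function of $Y$. With probability at least $1-N^{-2}$, if $\langle\widehat x,Y\widehat x\rangle\ge\lambda_1(Y;\mathcal C)-N^{-8}$ then $\min_\pm\|\widehat x\pm v^{\rm ML}\|\le1/N$.*

*Proof.* Let $W'$ be an independent GOE matrix, let $h=N^{-4}$, and let $E=\widehat x\widehat x^{\mathsf T}-v^{\rm ML}(v^{\rm ML})^{\mathsf T}$. The quantity
$$\lambda_1(Y+hW';\mathcal C)+\lambda_1(Y-hW';\mathcal C)-2\lambda_1(Y;\mathcal C)$$
is non-negative. Its mean is $O(h^2\sqrt n)$, because $W\pm hW'$ has the law of $\sqrt{1+h^2}\,W$. When $\widehat x$ is $N^{-8}$-optimal, the quantity is at least $h|\langle W',E\rangle|-N^{-8}$. The expectation of $\|E\|_F$ on that event is therefore $O(N^{-7/2})$. Apply Markov's inequality. ∎

In an eigenbasis of $\Psi=\Psi(x)$, let $\Psi_{I^c}$ be the product of the eigenvalues outside an index set $I$. Then $\det(\Psi+A)=\sum_I\Psi_{I^c}\det A_I$. Define
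$$\Delta_k(x,\theta)=\sum_{|I|=k}\Psi_{I^c}\,\big|\det(\theta+\mathrm i/\sqrt n-Y)_I\big|,\qquad M_k(\theta)=\inf_{0<u\le1}\Big(\frac k{eu}\Big)^{k/2}\exp\frac{\theta^2u}{2(1+u)} .$$
Define $\Delta_k^\perp$ in the same way after compressing $\Psi$ and $Y$ to $x^\perp$. Taking $u=k/\tau^2$ and using Cauchy–Schwarz in the form $\theta^2k\le((\theta-\tau)^2+k)(k+\tau^2)$ gives
$$M_k(\theta)\le\tau^ke^{(\theta-\tau)^2/2}\qquad\text{for }\tau\ge\sqrt k. \tag{6}$$

**Lemma A.2.** *Suppose that the compression of $Y$ to a fixed subspace of codimension at most two is GOE. On the event $\|Y\|\le2N$, both $\Delta_k$ and $\Delta_k^\perp$ are bounded by a function of that compression whose $L^2$ norm is at most*
$$\mathrm{poly}\cdot M_k(\theta)\,\tau^{-k}\det(\tau+\Psi)\qquad\text{for every }\tau\ge1 .$$

*Proof.* For $k\times k$ GOE matrices $W_k$, the generating function of [13, Section 2] reads
$$\sum_k\frac{u^k}{k!}\,\mathbb E|\det(\theta+\mathrm i\eta-W_k)|^2=\frac{\exp\big(\frac{\theta^2u}{1+u}+\frac{\eta^2u}{1-u}\big)}{(1-u)^{5/2}(1+u)^{1/2}} .$$
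Evaluating at $u(1-\frac1{2n})$ gives $\|\det(\theta+\mathrm i/\sqrt n-W_k)\|_{L^2}\le\mathrm{poly}\cdot M_k(\theta)$ for $k\le n$.

Complete the compression independently to a full GOE matrix $W'$. Then $Y-W'$ has rank at most four, and its norm is $O(N)$ with conditional probability at least $1/2$. The imaginary shift bounds all inverses by $\sqrt n$, so such a perturbation changes each minor by a factor $\mathrm{poly}$. Thus $\Delta_k(Y)$ is at most $\mathrm{poly}$ times the conditional mean of $\Delta_k(W')$. Conclude with Minkowski's inequality and $\sum_{|I|=k}\Psi_{I^c}\tau^k\le\det(\tau+\Psi)$. Compression to $x^\perp$ only decreases this determinant. ∎

The Jacobian matrix of (3) consists of $(\theta+\Psi-Y)|_{x^\perp}$ and two further columns. By interlacing, the product $J$ of its singular values satisfies
$$J\le\mathrm{poly}\cdot\sigma_{\min}\sum_k\Delta_k\le\mathrm{poly}\sum_k\Delta_k. \tag{7}$$
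Let $z(x,\theta,t)=(\theta x+\mu(x)-Yx)/t$. For $t>0$, the set $\Gamma_{c+\rho g}$ is a level set of this map. It is almost surely a smooth curve by Sard's theorem, and the coarea formula gives
$$\mathbb E_g\operatorname{len}(\Gamma_{c+\rho g}\cap\mathcal A)=\int_{\mathcal A}\sigma^{-n}\,\gamma\Big(\frac{z(x,\theta,t)-c}\rho\Big)J\,dx\,d\theta\,dt. \tag{8}$$

**Lemma A.3.** *Let $p\in\{1,2\}$, and let $\Omega\subseteq(\mathbb S^{n-1})^p$ be a set on which $\|\mu(x_i)\|\le\mathrm{poly}$. Attach to each point, in any measurable way, parameters $\pi=(T,\Sigma,\chi)$. Here $T,\Sigma$ are $p\times p$ matrices and $\chi$ is a scalar. Assume that $T,\Sigma,\Sigma^{-1},\chi$ are bounded by $\mathrm{poly}$, that $T_{ii}\ge1$, and that $T_{12}T_{21}\le0$. Define $G=(G_i)$ and $J_T$ by*
$$\sum_j\Sigma_{ij}G_j=\mu(x_i)+\sum_jT_{ij}x_j-\chi v_0,\qquad J_T=\det\big(T\otimes I+\operatorname{diag}\Psi(x_i)\big).$$
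*Then $\int_\Omega\gamma(G)\,|\det\Sigma|^{-n}J_T\le\mathrm{poly}$.*

*The bound improves to $\mathrm{poly}\cdot\eta$ if $G\in E_\pi$ throughout $\Omega$, for sets $E_\pi$ of Gaussian measure at most $\eta$, and this persists under $1/\mathrm{poly}$ perturbations of the $x_i$ and $\pi$.*

*Proof.* For $p=2$, put $R_i=(T_{ii}+\Psi(x_i))^{-1}$. Then
$$J_T=\det R_1^{-1}\,\det R_2^{-1}\,\det(I+|T_{12}T_{21}|R_1R_2).$$
For either value of $p$, the logarithm of the integrand is thus $\mathrm{poly}$-Lipschitz in the $x_i$ and in $\pi$. Divide the parameter range into $\mathrm{poly}$ small cells, and freeze $\pi$ at an attained value in each cell. Thicken the spheres into shells of width $1/\mathrm{poly}$. These steps cost a factor $\mathrm{poly}$.

For frozen $\pi$, the map $(x_i)\mapsto G$ has Jacobian $|\det\Sigma|^{-n}J_T$. It is injective. Indeed, if $T_{12}T_{21}<0$, multiplying the two right-hand sides by $|T_{21}|$ and $|T_{12}|$ gives a strongly monotone map. Otherwise the system is triangular. Each cell therefore contributes at most the Gaussian measure of its image. ∎

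All events to which we apply the last assertion are Lipschitz inequalities with slack, so they persist as required.

Here is a first application. Let $1\le S\le N^{O(1)}$ and $\tau_k=S\sqrt{k\vee1}$. Taking $u=S^{-2}$ in $M_k$ and using (5), we get
$$\int(2\pi S^2)^{-n/2}\exp\Big(-\frac{\|\mu(x)\|^2}{2S^2}-\frac{\theta^2}{2(1+S^2)}\Big)M_k(\theta)\,\tau_k^{-k}\det(\tau_k+\Psi)\,dx\le\mathrm{poly}. \tag{9}$$
The integral is over the unit vectors at which $\|\mu\|$ is at most a fixed power of $N$.

### A.2 Jacobians of the projection at correlated points

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and 1-Lipschitz, and let $|\nu|\le1/2$. Change variables by $g\mapsto g+\nu F(g)$, as in [16]. Since $\log\det(I+\nu\nabla F)\ge\nu\operatorname{div}F-\nu^2\|\nabla F\|_F^2$,
$$\mathbb E\exp\Big\{\nu(\operatorname{div}F-\langle F,g\rangle)-\nu^2(\|F\|^2+\|\nabla F\|_F^2)\Big\}\le1. \tag{10}$$

**Lemma A.4.** *Let $P_1,P_2$ be smooth maps with symmetric Jacobians between $0$ and $I$, and with $\|P_i(y)-P(y)\|\le N^{-100}(1+\|y\|)$. Let $y_1,y_2$ be standard Gaussian vectors with correlation $q_0\in[0,1-N^{-30}]$. Put*
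$$D_i=\nabla P_i(y_i),\qquad A=\frac{\|P(y_1)-P(y_2)\|^2}{2(1-q_0)} .$$
*For $1\le u\le\sqrt d$, with probability at least $1-Cne^{-cu^2}$,*
$$\operatorname{tr}(D_1D_2)\ge8A-7d-Cu\sqrt d .$$

*Proof.* Every estimate below holds outside an event of the stated probability. Gaussian concentration gives $\langle P(y_i),y_i\rangle=\|P(y_i)\|^2=d+O(u\sqrt d)$. Apply (10) with $F=P_i$ and $\nu=u/(2\sqrt d)$ to obtain
$$\|D_i\|_F^2\le\operatorname{tr}D_i\le d+O(u\sqrt d).$$

Write $y_i=\sqrt{1-\varsigma^2}\,y_0+\varsigma h_i$, where $\varsigma^2=\min\{1,2(1-q_0)\}$. The standard Gaussians $h_1,h_2$ are independent of $y_0$ and have correlation $q'\in[0,1/2]$. Condition on $y_0$ and set
$$U(h_i)=\frac{P(y_i)-\mathbb E[P(y_i)\mid y_0]}\varsigma,\qquad \bar D=\mathbb E[\nabla U\mid y_0].$$
Gaussian integration by parts shows that $\bar D$ is within $N^{-50}$ of $\mathbb E[D_i\mid y_0]$. Since $\operatorname{tr}D_i\le n$, Markov's inequality gives $\operatorname{tr}\bar D\le d+O(u\sqrt d)$.

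Let $a_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $U$. Then $a_1=\|\bar D\|_F^2$ and $\sum_jja_j=\mathbb E\|\nabla U\|_F^2\le\operatorname{tr}\bar D$. For $j\ge2$ we have $1+q'+\dots+q'^{\,j-1}\le3j/4$, so
$$\mathbb E[A\mid y_0]=\sum_ja_j(1+q'+\dots+q'^{\,j-1})\le\tfrac14\|\bar D\|_F^2+\tfrac34\operatorname{tr}\bar D .$$
The function $\sqrt A$ is $O(1)$-Lipschitz in $(h_1,h_2)$. Hence $\|\bar D\|_F^2\ge4A-3d-O(u\sqrt d)$.

Next apply (10) to $\bar DU$, with $P_i$ in place of $P$. This gives
$$\langle\bar D,D_i\rangle=\langle U(h_i),\bar Dh_i\rangle+O(u\sqrt d)=\|\bar D\|_F^2+O(u\sqrt d).$$
The second equality follows by polarization, because the functions $\|U(h)\pm\bar Dh\|$ are 2-Lipschitz with second moments $O(d)$. Finally, expanding $\|D_1+D_2-2\bar D\|_F^2\ge0$ yields $\langle D_1,D_2\rangle\ge2\|\bar D\|_F^2-d-O(u\sqrt d)$. ∎

## B Proof of Proposition 3.1

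Write $\mu_i=\mu(x_i)$, $\Psi_i=\Psi(x_i)$ and $Wx_1=\theta_1x_1+\mu_1$. We work on the event
$$\|W\|\le N,\qquad\|g\|\le N,\qquad|\langle g,x_1\rangle|\le\ell,\qquad-\ell\le\theta_1\le2N. \tag{11}$$
It has probability at least $1-N^{-5}$, since $\theta_1\doteq\lambda_1(W;\mathcal C)$ dominates an $\mathsf N(0,2)$ variable.

### B.1 The barrier

Put $\tau_1=\theta_1/2+\ell$ and $b_1=\theta_1/2-\ell$. Let $\Pi$ be the projection onto $x_1^\perp$. At a point $(x_2,\theta,t)$ of $\Gamma_z$, define
$$q=\langle x_1,x_2\rangle,\qquad w=\Pi x_2,\qquad s=\|w\|,\qquad S^2=s^2+\sigma^2,\qquad V=\Pi(Ww+\sigma g),$$
$$b=\frac{\langle w,V\rangle}{S^2+s^2},\qquad\tau=\theta-b,\qquad G_1=\tau_1x_1+\mu_1,\qquad G_2=\frac{V-bw}S,$$
$$n_1=-\langle\mu_1,w\rangle,\qquad n_2=-\langle\mu_2,x_1\rangle,\qquad t'=t(1+\rho\langle g,x_1\rangle),\qquad\zeta=t'-n_1+q(b_1-b).$$
By (11), $|t'-t|\le t/20$, $|b|\le N$ and $|\zeta-t'|\le3N$. Equation (3) becomes
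$$qG_1+SG_2=\tau x_2+\mu_2-\zeta x_1, \tag{12}$$
and we have $\langle G_1,w\rangle=-n_1$, $\langle G_2,w\rangle=Sb$ and $\langle G_2,x_1\rangle=0$. Equation (3) also determines $V$ and $t'$ from $\omega=(x_1,\theta_1,x_2,\theta,t)$. All these quantities are therefore functions of $\omega$.

Let $\mathcal G$ be the part of the curve on which
$$0<t\le N^3,\qquad q\ge0,\qquad\tau\ge0,\qquad\zeta\ge\zeta_0(t):=\tfrac34t+\Lambda/t .$$
The *barrier zone* $\mathcal B$ is the part of $\mathcal G$ with $\zeta\le\zeta_0(t)+1$.

On $\mathcal G$ the bound on $\zeta-t'$ forces $t\ge1/N$. Also $\theta\ge-N$, so (3) gives $|\theta|,\|\mu_2\|<N^5$. Thus (5) applies and $n_1,n_2\ge0$. Taking scalar products of (12) with $x_1$ and with $w$ gives
$$q(\tau-\tau_1)\doteq\zeta+n_2,\qquad(\tau-b)s^2+q(n_1+n_2)\doteq\sigma^2b. \tag{13}$$
Adding the first identity to the definition of $\zeta$ gives $q(\tau-b)\doteq2\zeta-t'+2q\ell+n_1+n_2$. Combined with the second, this shows that on $\mathcal G$
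$$\tau-b\ge2\zeta-t'\ge\max\{\sqrt\Lambda,\,2\Lambda/t\},\qquad n_1+n_2\le\sigma^2b,\qquad\tau-b\doteq\sigma^2b+q(2\zeta-t'+2q\ell). \tag{14}$$

The starting point exists. Otherwise the concave problem would have an interior stationary point, and its scalar product with $x_1$ would give $t'=O(N)$ at $t=N^3$. The same scalar product gives $\theta q\ge t'-N$ at the starting point, so this point lies in $\mathcal G\setminus\mathcal B$.

By (13), every point of $\mathcal G$ has $q\ge N^{-6}$ and $\tau\ge\tau_1+\zeta$. So the curve cannot leave $\mathcal G$ through $q=0$ or $\tau=0$. Moreover, a point of $\mathcal G$ with $t=N^3$ has $\theta>\|W\|+1$, and hence is the starting point. The set $\mathcal G$ is compact. Consequently **the arc issuing from the starting point stays in $\mathcal G$ until it has crossed $\mathcal B$**. The crossing has length at least $1/\mathrm{poly}$, because $\zeta-\zeta_0$ is $\mathrm{poly}$-Lipschitz.

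This argument used only (11) and the stationarity of $x_1$.

### B.2 The first moment

Apply the Kac–Rice formula [3] to sum over all local maxima $x_1$. The resulting weight is the density of $Wx_1$ at $\theta_1x_1+\mu_1$, multiplied by $\det_+[(\theta_1+\Psi_1-W)|_{x_1^\perp}]$. Here $\det_+A$ equals $\det A$ if $A\succ0$, and zero otherwise. Adding one diagonal entry at a time shows that
$$\det\nolimits_+(\Psi+A)\le\sum_I\Psi_{I^c}\det\nolimits_+A_I .$$

We first discard the large sets $I$. Put $\varrho=\theta_1/2+\nu_0$, where $\nu_0=\ell/2$ if $\theta_1\le\ell$, and $\nu_0=(\ell^2/\theta_1)^{1/3}$ otherwise. By [14, Theorem 1],
$$\mathbb P\{\lambda_{\max}(W_k)\le2\sqrt k(1-\eta)\}\le Ce^{-k^2\eta^3/C}\qquad(0<\eta\le1).$$
For $k>\varrho^2$ this gives $\mathbb P\{W_k\prec\theta_1\}\le Ce^{-c\ell^2}$. When $\theta_1\le\ell$, we use it only to locate the median and then apply Gaussian concentration. By Cauchy–Schwarz and (9), the terms with $|I|>\varrho^2$ have total weight at most $N^{-5}$ once $K_0$ is large.

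Bound the remaining terms by $\Delta^{(1)}=\sum_{k\le\varrho^2}\Delta_k^\perp(x_1,\theta_1)$. Write $\mathbb E^*$ for the Kac–Rice integral with this weight, averaged over $g$ and restricted to (11). The probability of any event exceeds its $\mathbb E^*$-measure by at most $2N^{-5}$.

The vector $Wx_1$ has covariance $I+x_1x_1^{\mathsf T}$. Independently of it, $V$ has covariance $S^2\Pi+ww^{\mathsf T}$, and $t'$ has density at most $1/\sigma$. Conditioning on these variables leaves a GOE block on $\{x_1,w\}^\perp$. Completing squares, (7) and (8) give, for any part $\mathcal A$ of $\mathcal G$ described in terms of $\omega$,
$$\mathbb E^*\operatorname{len}\mathcal A\le\mathrm{poly}\int_{\mathcal A}\gamma(G_1)\gamma(G_2)S^{-n}e^{-(b_1^2+b^2)/2}\,\|\Delta^{(1)}\|_{L^2}\sum_k\|\Delta_k(x_2,\theta)\|_{L^2}\,d\omega. \tag{15}$$
Lemma A.2 bounds the norms. In particular, by (6),
$$\|\Delta^{(1)}\|_{L^2}\le\mathrm{poly}\cdot e^{(\theta_1-\tau')^2/2}\det(\tau'+\Psi_1)\qquad\text{for }\tau'\ge\varrho\vee1. \tag{16}$$
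Note that $\tau_1\ge\varrho+\ell/2$. If $\tau'=\varrho-j\ge1$ with $0\le j\le\varrho/2$, use (6) at $\varrho$ together with $\varrho^k\le\tau'^k(\varrho/\tau')^{\varrho^2}$. Then (16) holds with the extra factor $\exp(2\nu_0j+j^3/\varrho)$.

*Terms with $k>\tau^2$.* Put $\nu=\sqrt k-\tau$ and replace $G_2$ by $G_2+\nu w/S$. By (12), this fits Lemma A.3 with $\chi=0$, with $\Sigma=\left(\begin{smallmatrix}1&0\\q&S\end{smallmatrix}\right)$, and with $T$ triangular with diagonal $(\tau_1,\sqrt k)$. Take $u=1$ in $M_k$. Up to $\mathrm{poly}$, the ratio of the integrand in (15) to that of Lemma A.3 has logarithm at most
$$\nu b+\frac{\nu^2}2-\frac{b^2}2-\frac k2+\frac{\theta^2}4=-\nu(\tau-b)-\frac{(\tau-b)^2}4\le-\frac\Lambda4. \tag{17}$$
These terms contribute at most $\mathrm{poly}\cdot e^{-\Lambda/4}$.

*Terms with $k\le\tau^2$.* By (6), their sum is at most $\mathrm{poly}\cdot e^{(\theta-\tau')^2/2}\det(\tau'+\Psi_2)$ for every $\tau'\ge\tau$. Choose $\tau'=\tau$ here and $\tau'=\tau_1$ in (16). The exponentials cancel and leave the integrand of Lemma A.3 for the system (12). Hence
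$$\mathbb E^*\operatorname{len}\mathcal G\le\mathrm{poly}. \tag{18}$$

The key step is a different choice of variables. For $a\ge0$, set
$$G_1'=G_1+aw,\qquad G_2'=G_2-\frac{as^2}S\,x_1 .$$
By (12), these correspond to the same $\Sigma$ and to
$$T=\begin{pmatrix}\tau_1-qa&a\\-(\zeta+a)&\tau+qa\end{pmatrix}.$$
Changing the Gaussian factors costs at most $\exp(-an_1+a^2s^2)$. Evaluating the two determinant bounds at the diagonal of $T$ costs $\exp(qa(b_1-b)+q^2a^2)$. The two exponents add up to $a(\zeta-t')+a^2$.

Put $h=a(\zeta+a)$ and $R_i=(T_{ii}+\Psi_i)^{-1}$. Lemma A.3 now gives
$$\mathbb E^*\operatorname{len}\mathcal A\le\mathrm{poly}\Big(e^{-\Lambda/4}+\sup_{\mathcal A}e^{\mathcal E}\Big),\qquad\mathcal E=-at'+h-\log\det(I+hR_1R_2)+\mathrm{err}. \tag{19}$$
Here $a$ may depend on $\omega$. We may take $\mathrm{err}=0$ if $a\le\ell/4$, and $\mathrm{err}=2\nu_0a+a^3/\varrho$ if $a\le\varrho/2$.

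### B.3 Where the curve crosses the barrier

Call a part of $\mathcal B$ *rare* if its $\mathbb E^*$-length is at most $\mathrm{poly}\cdot e^{-c\Lambda}$, with $c>0$ absolute. We show that three parts are rare.

**(i) Points with $t\ge K_1\sqrt L$.** Take $a=\ell/4$ in (19) and drop the logarithm. For large $K_0$ and $K_1$,
$$\mathcal E\le a(\zeta-t'+a)\le-at/10\le-\Lambda .$$

**(ii) Points with $t\le K_1\sqrt L$ and $s\ge H\rho/2$.** In this part, constants in $O(\cdot)$ may depend on $K_1$ but not on $K_2$. Put
$$a=\Lambda/t\ge\sqrt L,\qquad\kappa=4t^2/H^2\le4K_1^2/K_2 .$$
Then $\sigma^2/s^2\le\kappa$, so (13) and (14) give $2a\le\tau-b\le\kappa b$. It follows that $0<b<\tau$ and
$$\zeta,\ \ell,\ \sqrt\Lambda=O(a),\qquad a\le\kappa\tau. \tag{20}$$
We need a lower bound on $\operatorname{tr}(R_1R_2)$, which we obtain in two steps.

First, (5) and (12) give $\tau_1\doteq\|P(G_1)\|$ and $\tau\doteq\|P(qG_1+SG_2+\zeta x_1)\|$. Use the variables of (18), Gaussian concentration and the last assertion of Lemma A.3. Outside a rare part,
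$$|\tau_1-\sqrt d|\le\sqrt\Lambda,\qquad\big|\tau-\sqrt{(1+\sigma^2)d}\big|\le\zeta+2\sqrt\Lambda .$$
By (20), each of $\tau,\tau_1,\varrho$ and $\theta_1/2$ then equals $(1+O(\kappa))\sqrt d$.

Second, put $\nu=\tau-\tau_1\ge0$ and change variables with $T=\tau I$. By (13), the new variables are $G_1+\nu x_1$ and $G_2-(n_2/S)x_1$. The logarithm of the cost is
$$2\ell\nu+\nu^2+\frac{n_2^2}{2S^2}=O(\kappa^2d),$$
because $n_2/S\le\kappa b$ by (14). Under the Gaussian measure of Lemma A.3, the vectors
$$y_1=\tau x_1+\mu_1,\qquad y_2=\frac{\tau x_2+\mu_2}{\sqrt{1+\sigma^2}}$$
are standard, with correlation $q_0=q/\sqrt{1+\sigma^2}$. Apply Lemma A.4 to $P_\tau$ and its corresponding rescaling, so that $D_i=\tau(\tau+\Psi_i)^{-1}$. We have $2(1-q_0)\ge S^2/(1+\sigma^2)$, so the points under consideration satisfy
$$A\doteq\tau^2\Big(1-\frac{\sigma^2}{2(1+\sigma^2)(1-q_0)}\Big)\ge(1-\kappa)\tau^2 .$$
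Take $u=C'\kappa\sqrt d$, with $C'$ large in terms of $K_1$. By (20), the factor $e^{-cu^2}$ absorbs the cost and leaves $e^{-\Lambda}$. Also $u\le\sqrt d$ when $K_2$ is large. Thus, outside a rare part,
$$\operatorname{tr}\big[(\tau+\Psi_1)^{-1}(\tau+\Psi_2)^{-1}\big]\ge1-O(\kappa).$$

Now apply (19) with $a=\Lambda/t$. We have $R_1\succeq(\tau+\Psi_1)^{-1}$ and $R_2\succeq(1+\kappa)^{-1}(\tau+\Psi_2)^{-1}$. Also $h=O(a^2)$ and $h\|R_1R_2\|=O(\kappa^2)$. Therefore $\log\det(I+hR_1R_2)\ge h(1-O(\kappa))$, and
$$\mathcal E\le-0.95\,\Lambda+O\big(a^2\kappa+(\ell^2a^2\kappa)^{1/3}\big).$$
Since $a^2\kappa=4\Lambda K_1/K_2$, we get $\mathcal E\le-\Lambda/2$ for large $K_2$. So this whole part is rare.

**(iii) Points with $\langle g,w\rangle<\sigma b-s\sqrt\Lambda$.** Under the conditioning in (15), $\langle g,w\rangle$ is Gaussian with mean $\sigma b$ and variance at most $s^2$. It is independent of the GOE block. By Lemma A.2, the bound (18) gains a factor $e^{-\Lambda/2}$.

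For large $K_1$, Markov's inequality shows that these three parts cannot cover the crossing of $\mathcal B$, except on a set of $\mathbb E^*$-measure $N^{-5}$. Consider a point of the crossing outside them. It satisfies $\|x_2-x_1\|^2\le2s^2\le H^2\rho^2/2$. By (14), $\theta/(2+\sigma^2)\le b+\zeta+\ell$. Hence
$$\begin{aligned}\mathsf{score}-\tfrac12\|g\|^2&=-\frac{\langle g,w\rangle}\rho+\frac{(1-q)(1+\rho\langle g,x_1\rangle)}{\rho^2}+\frac{t\theta}{2+\sigma^2}\\&\le\tfrac12H\sqrt\Lambda+0.3H^2+t(\zeta+\ell)\le H^2/2 .\end{aligned}$$

### B.4 The arc can be traced

By (18), the arc has length at most $B$, except on a set of $\mathbb E^*$-measure $N^{-5}$. It remains to bound $\sigma_{\min}$ from below.

If $\sigma_{\min}\le2\eta$, then the compression of $\theta+\Psi_2-W$ to $x_2^\perp$ has an eigenvalue of modulus at most $\mathrm{poly}\cdot\eta$. Since $\sigma\ge N^{-12}$, the conditional covariance of $W|_{x_1^\perp}$ in (15) is at least $1/\mathrm{poly}$ times the identity. This matrix therefore contains an independent summand $\xi\Pi$, with $\xi\sim\mathsf N(0,1/\mathrm{poly})$.

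On $x_2^\perp$ we have $\Pi\succeq q^2\ge N^{-12}$. Every eigenvalue moves at least this fast with $\xi$, so the offending values of $\xi$ have Lebesgue measure at most $\mathrm{poly}\cdot\eta$. The summand changes the regularized determinants by factors at most $\exp(n^{3/2}|\xi|)$, which is harmless if its variance is chosen small.

Equation (7) supplies a second factor $\eta$. Thus
$$\mathbb E^*\operatorname{len}(\mathcal G\cap\{\sigma_{\min}\le2\eta\})\le\mathrm{poly}\cdot\eta^2 .$$
A single point of the arc with $\sigma_{\min}\le\eta$ forces this length to be at least $\eta/\mathrm{poly}$. Taking $\eta=2/B$ excludes such points outside a set of $\mathbb E^*$-measure $N^{-5}$.

So Trace$(z)$ returns a point within $1/B$ of the one found in Section B.3. The exceptional probabilities add up to less than $N^{-4}$. ∎

## C Proof of Theorem 1

With probability at least $1-N^{-3}$, the matrix $W$ has $\|W\|\le N$ and is such that, in every round, the event of Proposition 3.1 has probability at least $1/2$ over $g$. By Chernoff's bound we may assume that every center with pass probability at least $2e^{-4H^2}$ is kept, and that none with pass probability below $\frac12e^{-4H^2}$ is kept.

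**The list stays small.** For a fixed round, define a measure that does not depend on the center:
$$d\mathfrak m=(2\pi\sigma^2)^{-n/2}\,e^{-\mathsf{score}}\sum_k\Delta_k(x,\theta)\,dx\,d\theta\,dt .$$
The score is evaluated at $z=z(x,\theta,t)$. The domain is $N^{-13}\le t\le N^4$ and $|\theta|,\|\mu(x)\|\le N^6$.

Put $S^2=1+\sigma^2$. Averaging $\sigma^{-n}\gamma((z-x)/\rho)$ over $W$ gives the density of $\mathsf N(0,S^2I+xx^{\mathsf T})$ at $(\theta-t)x+\mu(x)$, and leaves a GOE block on $x^\perp$. The second term of the score was chosen so that
$$\frac{(\theta-t)^2}{2(1+S^2)}+\frac{t\theta}{1+S^2}\ge\frac{\theta^2}{2(1+S^2)} .$$
By Lemma A.2 and (9), the total mass of $\mathfrak m$ has expectation at most $\mathrm{poly}$ on $\{\|W\|\le N\}$. With probability $1-N^{-3}$, it is at most $\mathrm{poly}$ in every round.

A passing trial contains an arc of length $1/\mathrm{poly}$ on which $\|x-c\|\le3r$ and $\mathsf{score}\le\|g\|^2/2+6H^2$. By (7) and (8), every kept center therefore satisfies
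$$\mathfrak m\{\|x-c\|\le3r\}\ge e^{-10H^2}/\mathrm{poly}.$$
These sets are disjoint for the selected centers. So there are at most $e^{11H^2}$ selected centers, and the loop is not left early.

**The list stays close to $x_1$.** Suppose that $\|c-x_1\|\le D\rho$, and that an event has probability at least $1/2$ under $z\sim\mathsf N(x_1,\rho^2I)$. On a sub-event of probability at least $1/4$,
$$\frac{\big|\,\|z-c\|^2-\|z-x_1\|^2\big|}{2\rho^2}\le\frac{D^2}2+3D .$$
This sub-event has probability at least $\frac14e^{-D^2/2-3D}$ under $z\sim\mathsf N(c,\rho^2I)$.

We show by induction that $\mathcal L_j$ contains a point $c$ within $r=2^{-j}$ of $x_1$. This holds for $j=0$. Given such a point, take $D=2H$. By Proposition 3.1, its trials pass with probability at least $\frac14e^{-3H^2}$, so it is kept. Some selected center is then within $8r=16H\rho$ of $x_1$. Each trial from that center returns a point within $H\rho=r/2$ of $x_1$ with probability at least $e^{-130H^2}$. Step 3 thus succeeds with probability at least $1-e^{-N}$.

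The last list contains a point within $N^{-10}$ of $x_1$. Hence $\langle\widehat v,Y\widehat v\rangle\ge\lambda_1(Y;\mathcal C)-N^{-8}$, and Lemma A.1 gives (4). ∎

## D Proof of Theorem 2

Only the round $j=0$ is needed, so $\rho=1/(2H)$. We may assume that $\|Y\|\le2N$, $\|g\|\le N$ and $\langle v_0,Wv_0\rangle\ge-\ell$. Let $x_1$ now maximize the penalized objective on the hemisphere $\langle x,v_0\rangle\ge0$. Suppose that $\langle v^{\rm ML},v_0\rangle\ge\varepsilon$. By Lemma A.1, except with probability $N^{-2}$, the point $x_1$ has overlap at least $0.9\varepsilon$, and so it is stationary.

Take $z=v_0+\rho g$. We show that the branch of $\Gamma_z$ through $x_1$ at $t=0$ leads to the starting point. On the curve, define
$$m=\langle x,v_0\rangle,\qquad\chi=\lambda m+t,\qquad S^2=1+\sigma^2,\qquad b=\frac{\langle x,Wx+\sigma g\rangle}{1+S^2},\qquad\tau=\theta-b,$$
and let $SG=\tau x+\mu(x)-\chi v_0$. Then $\langle G,x\rangle=Sb$ and $\tau-b\doteq(\sigma^2\tau+\chi m)/S^2$. The density of $Wx+\sigma g$ at the required value is at most $\gamma(G)S^{-n}e^{-b^2/2}$.

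Fix a small $\sigma_0=\sigma_0(\varepsilon)$ before choosing $K_2$, and choose $K_3$ last. Let $\mathcal G'$ be the region in which
$$0\le t\le N^3,\qquad\tau\ge\varepsilon\sqrt d/8,\qquad m\ge0,\qquad\text{and either }m\ge\varepsilon/2\text{ or }\sigma\ge\sigma_0 .$$
It contains the point $x_1$, where $\tau\ge(\lambda-\ell)/2$. Throughout $\mathcal G'$ we have $\tau-b\ge c_\varepsilon\sqrt d\ge\sqrt\Lambda$.

Repeat the calculation of (17) and (18) with one point instead of two. It bounds by $\mathrm{poly}$ both the expected length of the curve in $\mathcal G'$ and its expected number of points in $\mathcal G'$ at $t=0$. Put
$$F(\chi)^2=\mathbb E\|P(\chi v_0+g)\|^2,\qquad f(\chi)=\mathbb E\langle v_0,P(\chi v_0+g)\rangle .$$
Both bounds gain a factor $e^{-c\Lambda}$ on the set where one of the following fails:

- (a) $|\langle G,v_0\rangle|\le\sqrt\Lambda$.
- (b) $|\tau/S-F(\chi/S)|\le\sqrt\Lambda$ and $|\tau m/S-f(\chi/S)|\le\sqrt\Lambda$.
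- (c) $\operatorname{tr}(\tau+\Psi)^{-1}\le b+C\sqrt\Lambda$.
- (d) The top eigenvalue of $(Y-\Psi)|_{x^\perp}$ exceeds its mean, taken at fixed $x$, by at most $\sqrt\Lambda$.

For (a) and (b), use Lemma A.3 and Gaussian concentration, since $\tau x\doteq P(\chi v_0+SG)$. For (c), use Lemma A.3 and (10) for the map $G\mapsto P_\tau(\chi v_0+SG)/S$, with $\nu=\sqrt\Lambda/\tau$. For (d), use concentration for the GOE block and Cauchy–Schwarz.

The four conditions are $\mathrm{poly}$-Lipschitz. With probability $1-N^{-4}$, they therefore hold with doubled errors along the branch for as long as it stays in $\mathcal G'$.

**The branch has no turning point in $\mathcal G'$.** Since $\langle\mu,v_0\rangle\le0$, condition (a) gives
$$(\tau-\lambda)m\ge t-2S\sqrt\Lambda. \tag{21}$$
By (b), $\tau\le\chi+2S\sqrt d$, and hence $b/\tau\le1-c_\varepsilon$. Put $\tau'=\tau-C_\varepsilon\sqrt\Lambda$ for a large constant $C_\varepsilon$. Then $\tau'\ge\lambda(1-m^2)+1$. For $\sigma\ge\sigma_0$ this follows from (21) and $t=2H\sigma$. For $\sigma\le\sigma_0$ it follows from (21) and $\lambda m^2\ge\varepsilon^3\sqrt d/4$.

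Let $A=(\Psi-\lambda v_0v_0^{\mathsf T})|_{x^\perp}$. The Sudakov–Fernique comparison used in [9] replaces $\langle u,Wu\rangle$ by $2\langle g,u\rangle$ on the unit sphere. Together with interlacing, it gives
$$\mathbb E\lambda_{\max}(W|_{x^\perp}-A)\le\tau'+\operatorname{tr}(\tau'+A)^{-1}\le\tau'+1+\frac\tau{\tau'}\operatorname{tr}(\tau+\Psi)^{-1}.$$
By (c) and (d), the least eigenvalue of $(\theta+\Psi-Y)|_{x^\perp}$ is at least
$$(\tau-\tau')(1-b/\tau')-O(\sqrt\Lambda)\ge1 .$$
The branch is thus a graph over $t$, with $\|dx/dt\|\le\|z\|$ and $\sigma_{\min}\ge1/\mathrm{poly}$.

**The branch stays in $\mathcal G'$.** The function $f(\chi)-\chi=-\mathbb E\langle v_0,P^\circ(\chi v_0+g)\rangle$ is non-negative and non-increasing. Also $(F^2)'=2f\ge2\chi$. In particular $F\ge\sqrt d$ on $[0,\infty)$, so (b) excludes $\tau=\varepsilon\sqrt d/8$. For $\sigma\ge\sigma_0$, (21) excludes $m=0$.

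Suppose that the branch reaches $m=\varepsilon/2$ with $\sigma\le\sigma_0$. Let $\chi_1$ be the value of $\chi/S$ there, and $\chi_2$ its value at $x_1$. Then $\chi_1\le0.6\chi_2$ and $\chi_2\ge0.9\varepsilon^2\sqrt d$. Put $\Theta(\chi)=f(\chi)/(\chi F(\chi))$. By (b), both $\lambda\Theta(\chi_1)$ and $\lambda\Theta(\chi_2)$ are arbitrarily close to $1$ when $\sigma_0$ is small and $K_3$ is large.

On the other hand, $f(\chi)/\chi$ is non-increasing, $F(\chi_2)^2-F(\chi_1)^2\ge\chi_2^2-\chi_1^2$, and $F(\chi_2)\le\chi_2+\sqrt d$. So $\Theta(\chi_2)\le(1-c\varepsilon^4)\Theta(\chi_1)$, a contradiction.

The branch therefore reaches $t=N^3$. There (b) gives $\theta>\|Y\|+1$, so it has reached the starting point. Trace$(z)$ follows it back to $t=N^{-12}$ and returns a point within $N^{-10}$ of $x_1$.

Finally, $\|v_0\|=2H\rho$. By the change of measure in Section C, with probability $1-O(N^{-2})$ some trial from the center $0$ also returns such a point. Lemma A.1 completes the proof. ∎

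## E Proof of Theorem 3

If $v^{\rm ML}$ has support $I$, then it is a local maximum of the quadratic form on the unit sphere of $\mathbb R^I$. It is therefore a leading eigenvector of $W_I$. Moreover $(Wv^{\rm ML})_j\le0$ for $j\notin I$.

Fix $I$. The leading eigenvector $u$ of $W_I$ is uniform on the sphere, up to sign. The probability that its entries share a sign and that one of them has modulus at most $\eta$ is $O(2^{-|I|}n^{3/2}\eta)$. Given $W_I$, the entries $(Wu)_j$ with $j\notin I$ are independent standard Gaussians. They are all non-positive with probability $2^{|I|-n}$.

Summing over $I$, every non-zero entry of $v^{\rm ML}$ exceeds $\eta$ with probability $1-O(n^{3/2}\eta)$. Apply Theorem 1 with $N=n^4$, and take $\eta=3/N$. With probability $1-O(n^{-2})$, the support is exactly $\{i:\widehat v_i>3/(2N)\}$. ∎
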